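# A short verification of signaling equilibria for dynamic LQG games with asymmetric information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the finite horizon, two-player linear quadratic Gaussian (LQG) game with private types and public actions studied by Vasal and Anastasopoulos. Their theorem assumes that a backward recursion of algebraic matrix equations has a solution at which each player's one-step problem is strictly convex. It concludes that linear strategies, with beliefs updated by the Kalman formula after every action, form a perfect Bayesian equilibrium (PBE) with quadratic value functions. We give a short, self-contained proof under the same assumptions. The matrix equations amount to one orthogonality relation, which completes a square in the cost. Moreover, a player who deviates cannot affect the error in the public estimate of her opponent's type. These two facts give the exact cost of every deviation from every history, so no general decomposition theorem for dynamic games is needed.

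## I. Introduction

The classical linear quadratic Gaussian (LQG) control problem can be solved with two observations. The estimation error does not depend on the controls [1, Ch. 7], and completing squares turns the cost into a constant plus a penalty for departing from a linear law [2, Ch. 8]. With several controllers who hold different information, linear laws can fail to be optimal [3]. The classical argument nevertheless survives in some teams. For instance, Afshari and Mahajan [4] treat major and minor agents by splitting the state and completing squares.

With strategic players, a standard solution concept is perfect Bayesian equilibrium (PBE) [5], in which strategies and beliefs constrain each other at every history. Gupta et al. [6] solved LQG games in which common beliefs do not depend on strategies. Vasal, Sinha and Anastasopoulos [7] and Ouyang, Tavafoghi and Teneketzis [8] developed sequential decompositions that allow such dependence, that is, signaling.

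Vasal and Anastasopoulos [9, Theorems 1 and 2] constructed linear signaling equilibria for LQG games with independent private types, assuming solvability of certain matrix equations and one-step strict convexity. Their proof first derives the Gaussian belief update. It then computes the one-step problem with explicit block matrices, solves its first-order conditions and substitutes back. Finally, it obtains the equilibrium property from the general decomposition theorem, which is proved separately and is stated in [7] for finite type and action sets.

Later work treats other information structures. Heydaribeni and Anastasopoulos [10], [11] allow dependent types and show that a player with linear opponents faces a Markov decision problem. Babichenko [12] studies Nash equilibria in continuous time, and uses the fact that a player's innovations are unchanged by her own deviations.

In this paper we prove both theorems of [9] by the classical two-step argument. The equilibrium and its defining equations are those of [9], and the two techniques are those of [1], [2]. What we add is the following.

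(a) We write the equations of [9] as one orthogonality relation. Expanding a single quadratic form then solves the backward recursion, and no block matrix has to be computed.

(b) We replace the general decomposition theorem by a short independence argument. Summing the identity from (a) gives the cost of every deviation, including randomized deviations and those without finite second moments.

(c) We show by an example that the solvability assumption cannot be dropped. The same example shows that the theorem depends on how beliefs are updated after impossible actions.

Section II gives the model, and Section III recalls the solution concept and the backward recursion. Section IV proves the two theorems. Section V matches our assumptions with those of [9] and presents the example. Section VI concludes.

### A. Notation

Subscripts denote time and superscripts denote players. The opponent of player $i$ is always called $j$. An omitted player index denotes the pair, as in $x_t=(x_t^1,x_t^2)$, and a list of vectors in parentheses is stacked as a column. We write $A^\top$ for the transpose, $A^+$ for the Moore–Penrose inverse, and $A\succ0$ for positive definiteness. Gaussian laws $N(\hat x,\Sigma)$ may have singular covariance.

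## II. Model

At each time $t=1,\dots,T$, player $i\in\{1,2\}$ privately observes her type $x_t^i\in\mathbb R^{n_i}$. The players then simultaneously take actions $u_t^i\in\mathbb R^{m_i}$, which become public. The types obey

$$x_{t+1}^i=A_t^ix_t^i+B_t^iu_t+w_t^i, \tag{1}$$

where the vectors $x_1^i\sim N(0,\Sigma_1^i)$ and $w_t^i\sim N(0,Q^i)$ are mutually independent. Player $i$ minimizes the expected sum of the stage costs

$$c^i(x_t,u_t)=(u_t,x_t)^\top R^i\,(u_t,x_t), \tag{2}$$

where $R^i$ is symmetric and may be indefinite. Her history at time $t$ is $h_t^i=(u_{1:t-1},x_{1:t}^i)$. A strategy $\beta^i$ is a sequence of Borel probability kernels from her histories to her actions. All randomization is private and independent.

## III. Preliminaries

### A. Solution concept

A belief system $\mu$ assigns to each public history $u_{1:t-1}$ a law $\mu_t^i$ for each type $x_t^i$. The common belief is the product of these laws, and player $i$ holds the belief $\mu_t^j$ whatever her own types have been.

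Let $\beta^*$ be a profile in which actions depend only on the public history and the current type. The pair $(\beta^*,\mu)$ is a PBE if the following two conditions hold.

* **Consistency.** Each $\mu_1^i$ is the prior. After every public history, $\mu_{t+1}^i$ is obtained by conditioning $\mu_t^i$ on $u_t^i$ under $\beta_t^{*,i}$, and then applying (1). Conditioning means using a regular conditional law of $x_t^i$ given $u_t^i$, defined for every $u_t^i$ and not depending on $u_t^j$.
* **Sequential rationality.** From every history $h_t^i$, with $x_t^j\sim\mu_t^j$ and the opponent playing $\beta^{*,j}$, the strategy $\beta^{*,i}$ minimizes $\mathbb E\sum_{n=t}^Tc^i(x_n,u_n)$ among all strategies of player $i$.

These are the requirements of [5, Ch. 8] in the form used in [7], [9]. Beliefs about the opponent's past types do not affect continuation costs. Appendix I indicates how to supply them.

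### B. Structured perfect Bayesian equilibria

In a structured PBE (SPBE), the public history enters the strategies only through the current pair of beliefs $\pi_t$. This pair selects *prescriptions* $\gamma=\theta_t[\pi_t]$, and player $i$ draws her action from $\gamma^i(\cdot\mid x_t^i)$.

The backward recursion of [7], [9] starts from $v_{T+1}^i=0$. At time $t$ it asks for prescriptions such that, for both players and all $x_t^i$,

$$\gamma^i(\cdot\mid x_t^i)\in\arg\min_\nu\int\mathbb E\big[c^i(x_t,u_t)+v_{t+1}^i(\pi_{t+1},x_{t+1}^i)\,\big|\,x_t^i,u_t^i\big]\,\nu(du_t^i). \tag{3}$$

The minimum defines $v_t^i(\pi_t,x_t^i)$. Here $\nu$ ranges over laws of the action, $x_t^j\sim\pi_t^j$, and player $j$ follows $\gamma^j$. The next belief $\pi_{t+1}$ is computed from $\pi_t$, $\gamma$ and $u_t$. We use (3) only as a definition and quote no result about it.

## IV. SPBE of the dynamic LQG game

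Consider Gaussian beliefs $\pi_t^i=N(\hat x_t^i,\Sigma_t^i)$ and linear prescriptions

$$u_t^i=L_t^ix_t^i+M_t^i\hat x_t. \tag{4}$$

As in the equilibrium constructed in [9], beliefs are updated after *every* action by the Kalman formulas

$$G_t^i=\Sigma_t^iL_t^{i\top}\big(L_t^i\Sigma_t^iL_t^{i\top}\big)^+, \tag{5a}$$

$$\hat x_{t+1}^i=A_t^i\hat x_t^i+B_t^iu_t+A_t^iG_t^i\big(u_t^i-L_t^i\hat x_t^i-M_t^i\hat x_t\big), \tag{5b}$$

$$\Sigma_{t+1}^i=A_t^i(I-G_t^iL_t^i)\,\Sigma_t^i\,(I-G_t^iL_t^i)^\top A_t^{i\top}+Q^i. \tag{5c}$$

Let $\varepsilon_t^j=x_t^j-\hat x_t^j$ be the error in the public estimate of player $j$'s type. If she follows (4), the last bracket in her update (5b) equals $L_t^j\varepsilon_t^j$. Subtracting (5b) from (1) then gives

$$\varepsilon_{t+1}^j=A_t^j(I-G_t^jL_t^j)\,\varepsilon_t^j+w_t^j. \tag{6}$$

The action of player $i$ has cancelled, because it shifts her opponent's type and its estimate equally.

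**Lemma 1.** *Let $x_t^j\sim N(\hat x_t^j,\Sigma_t^j)$, so that $\varepsilon_t^j\sim N(0,\Sigma_t^j)$.*

*(a) The vectors $L_t^j\varepsilon_t^j$ and $(I-G_t^jL_t^j)\varepsilon_t^j$ are independent.*

*(b) The belief $N(\hat x_{t+1}^j,\Sigma_{t+1}^j)$ given by (5) is a consistent update under the prescription (4).*

*Proof.* See Appendix I. ∎

Fix a player $i$, and let her act arbitrarily while player $j$ follows (4). Define her state, her deviation, and the noise she faces by

$$s_t=(x_t^i,\hat x_t),\qquad d_t=u_t^i-L_t^ix_t^i-M_t^i\hat x_t,\qquad \xi_t=(\varepsilon_t^j,w_t^i). \tag{7}$$

These vectors determine $x_t$, then $u_t$, and then $s_{t+1}$ through (1) and (5b). Each step is linear, so

$$(u_t,x_t,s_{t+1})=F_ts_t+D_td_t+J_t\xi_t \tag{8}$$

for matrices $F_t,D_t,J_t$ that depend only on $i$, $t$, $\Sigma_t$, $L_t$ and $M_t$. The proofs do not use their entries.

We can now state the assumption of [9]. Section V-A gives the translation into the notation of that paper.

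**Condition (C).** Start from $V_{T+1}^i=0$ and $\rho_{T+1}^i=0$. For $t=T,\dots,1$ and each pair of covariances $\Sigma_t$, there are gains $(L_t,M_t)$ such that, for both players,

$$D_t^\top W_tF_t=0\qquad\text{and}\qquad H_t:=D_t^\top W_tD_t\succ0. \tag{9}$$

Here $W_t=\operatorname{diag}\big(R^i,V_{t+1}^i(\Sigma_{t+1})\big)$, with $\Sigma_{t+1}$ given by (5c). With such gains selected, the recursion continues by

$$V_t^i(\Sigma_t)=F_t^\top W_tF_t,\qquad \rho_t^i(\Sigma_t)=\rho_{t+1}^i(\Sigma_{t+1})+r_t, \tag{10}$$

where $r_t=\operatorname{tr}\big(J_t^\top W_tJ_t\operatorname{diag}(\Sigma_t^j,Q^i)\big)$. By induction, all the matrices $V_t^i$ and $W_t$ are symmetric.

**Theorem 1.** *Assume (C). On Gaussian beliefs updated by (5), the linear prescriptions (4) with the selected gains solve the backward recursion (3). The value functions are*

$$v_t^i(\pi_t,x_t^i)=s_t^\top V_t^i(\Sigma_t)\,s_t+\rho_t^i(\Sigma_t). \tag{11}$$

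*Proof.* Write $q_t$ for the right side of (11), so that $q_{T+1}=0$. Apply the quadratic form $W_t$ to both sides of (8). The cross term between $s_t$ and $d_t$ vanishes by (9). Using (10), we obtain for all $(s_t,d_t,\xi_t)$

$$c^i(x_t,u_t)+q_{t+1}=q_t+d_t^\top H_td_t+\eta_t, \tag{12}$$

where

$$\eta_t=2(F_ts_t+D_td_t)^\top W_tJ_t\xi_t+\big(\xi_t^\top J_t^\top W_tJ_t\xi_t-r_t\big). \tag{13}$$

Suppose that (11) holds at time $t+1$. In the inner expectation of (3), the vectors $s_t$ and $d_t$ are fixed and $\xi_t\sim N\big(0,\operatorname{diag}(\Sigma_t^j,Q^i)\big)$. Hence $\eta_t$ has mean zero, and that expectation equals $q_t+d_t^\top H_td_t$. Since $H_t\succ0$, the unique minimizing law is the point mass at $d_t=0$, and the minimum is $q_t$. Backward induction completes the proof. ∎

The equilibrium is now built forward in time. Start from $\hat x_1=0$ and the prior covariances $\Sigma_1$. At time $t$, take the gains selected for $\Sigma_t$, let $\beta_t^{*,i}$ be the rule (4), set $\mu_t^{*,i}=N(\hat x_t^i,\Sigma_t^i)$, and update by (5). The beliefs depend on the gains, which is the signaling effect. No action appears in (5c), so the covariances, the gains and the matrices in (8)–(10) are the same along every history.

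**Theorem 2.** *Assume (C). Then $(\beta^*,\mu^*)$ is a PBE. More precisely, start from any history $h_t^i$ with $x_t^j\sim\mu_t^{*,j}$, and let player $i$ use any strategy against $\beta^{*,j}$. Her expected cost is well defined in $(-\infty,+\infty]$, and*

$$\mathbb E\sum_{n=t}^Tc^i(x_n,u_n)=v_t^i(\mu_t^*,x_t^i)+\mathbb E\sum_{n=t}^Td_n^\top H_nd_n. \tag{14}$$

*Proof.* Consistency is Lemma 1(b). Sequential rationality follows from (14), because the last sum is nonnegative and vanishes under $\beta^{*,i}$. It remains to prove (14).

We claim that for $t\le n\le T$, the error $\varepsilon_n^j$ has law $N(0,\Sigma_n^j)$ and is independent of $(h_n^i,u_n^i)$. This holds at $n=t$, where $h_t^i$ is fixed and $u_t^i$ uses only private randomization. If it holds at $n$, then by Lemma 1(a) the five vectors

$$(h_n^i,u_n^i),\qquad L_n^j\varepsilon_n^j,\qquad w_n^i,\qquad (I-G_n^jL_n^j)\varepsilon_n^j,\qquad w_n^j$$

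are mutually independent. The first three determine $h_{n+1}^i$, because $u_n^j-L_n^j\varepsilon_n^j$ is a function of the public history. By (6), the last two determine $\varepsilon_{n+1}^j$, which is centered Gaussian with covariance (5c). The action $u_{n+1}^i$ adds only independent randomization to $h_{n+1}^i$. This proves the claim. In particular, $\xi_n\sim N\big(0,\operatorname{diag}(\Sigma_n^j,Q^i)\big)$ is independent of $(s_n,d_n)$.

Now sum (12) over time:

$$\sum_{n=t}^Tc^i(x_n,u_n)=q_t+\sum_{n=t}^Td_n^\top H_nd_n+\sum_{n=t}^T\eta_n. \tag{15}$$

Put $d=d_{t:T}$ and $\xi=\xi_{t:T}$. By (8), each $s_n$ is a linear function of $d$, $\xi$ and the constant $s_t$.

If $\mathbb E|d|^2<\infty$, each $\eta_n$ is therefore integrable, and it has mean zero by the claim. Taking expectations in (15) gives (14).

Suppose instead that $\mathbb E|d|^2=\infty$. By (13), $\big|\sum_n\eta_n\big|\le K(1+|d||\xi|+|\xi|^2)$ for a constant $K$. Since every $H_n\succ0$, the right side of (15) is at least $\lambda|d|^2-K'(1+|\xi|^2)$ for constants $\lambda>0$ and $K'$. As $\mathbb E|\xi|^2<\infty$, both sides of (14) equal $+\infty$. ∎

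## V. Discussion

### A. The assumptions

The hypotheses of [9, Theorem 1] are stated within its proof. To compare them with (C), take $i=1$; the other player is symmetric. Put $\bar x=(x^1,\hat x^2)$, $\bar u^k=L^k\bar x^k+M^k\hat x$ for $k=1,2$, and $\bar d=(d,0)$. With time indices omitted, (8) gives

$$Fs=\big(\bar u,\ \bar x,\ A^1x^1+B^1\bar u,\ A^1\hat x^1+B^1\bar u+A^1G^1L^1(x^1-\hat x^1),\ A^2\hat x^2+B^2\bar u\big),$$

$$Dd=\big(\bar d,\ 0,\ B^1\bar d,\ B^1\bar d+A^1G^1d,\ B^2\bar d\big).$$

Thus our $s$, $F$, $D$ and $W$ are the objects called $e_t^i$, $\tilde{\mathbf F}_t^i$, $\tilde{\mathbf D}_t^{ui}$ and $\bar{\mathbf V}_t^i$ in [9]. The parts of (9) correspond as follows.

* The columns of $D^\top WF=0$ that multiply $x^i$ form the fixed point equation for $L$ in [9, eq. (30)].
* The columns that multiply $\hat x$ form the linear system for $\tilde m=M\hat x$ in [9, eq. (31a)]. Its solvability is used there when the solution is written with a pseudo-inverse.
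* The inequality $H\succ0$ is the definiteness assumption made just before [9, eq. (29)].

Theorems 1 and 2 therefore have the hypotheses and conclusions of the corresponding theorems in [9]. The proof of the PBE property uses (9) and (10) only at the $T$ covariance pairs that the forward construction visits.

### B. Existence and off-equilibrium beliefs

If $R^i\succ0$, the inequality in (9) is automatic. Indeed, (10) keeps $V_t^i$ positive semidefinite, and the action block of $Dd$ contains $d$. The equation in (9), on the other hand, is a real assumption, as the example below shows.

One point of interpretation also needs care. When $L^i\Sigma^iL^{i\top}$ is singular, some actions are impossible under the belief and the prescription, and Bayes' rule does not apply to them. Both the proof of [9, Theorem 1] and the equilibrium of [9, Theorem 2] use the Kalman update after such actions, and we have done the same. However, the general update rule recalled in [9, eq. (6b)] draws no inference from an impossible action. The two rules agree when $L^i\Sigma^iL^{i\top}$ is invertible. In the singular case, Theorem 1 can be false under the second rule.

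**Lemma 2.** *Let $T=2$, and let the types be scalar with $A_t^i=1$, $B_t^i=0$ and $\Sigma_1^i=Q^i=1$. Let $u^1=(a,b)\in\mathbb R^2$, $u^2\in\mathbb R$ and $\kappa>0$, and take*

$$c^1=(a-x^1)^2+b^2+\kappa\,(u^2)^2,\qquad c^2=(u^2-x^1)^2.$$

*(a) Condition (C) holds if and only if $\kappa\le1/4$.*

*(b) If no inference is drawn from impossible actions, then for every $\kappa>0$ the recursion (3) has no solution whose prescriptions are affine in the types.*

*Proof.* See Appendix II. ∎

## VI. Conclusion

Under the solvability and convexity assumptions of Vasal and Anastasopoulos, we have verified directly that their linear strategies and Kalman beliefs form a PBE. The identity (12) solves the backward recursion. Because the opponent's estimation error obeys (6) whatever a player does, the same identity can be summed along any deviation. The loss from deviating is then the expected sum of squares in (14). The question of which games satisfy (C) is separate and is not settled here.

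## Appendix I

We prove Lemma 1, omitting the indices $j$ and $t$ where no confusion can arise.

(a) Put $S=L\Sigma^{1/2}$. The matrix $(SS^\top)^+SS^\top$ is the orthogonal projection onto the range of $S$, so $S^\top(SS^\top)^+SS^\top=S^\top$. Multiplying on the left by $\Sigma^{1/2}$ gives $GL\Sigma L^\top=\Sigma L^\top$. The jointly Gaussian vectors $(I-GL)\varepsilon$ and $L\varepsilon$ thus have cross-covariance $(I-GL)\Sigma L^\top=0$, and they are independent.

(b) Under (4), observing $u^j$ is the same as observing $z=u^j-L\hat x^j-M\hat x$, which equals $L\varepsilon$. We have $x^j=\hat x^j+Gz+(I-GL)\varepsilon$. By (a),

$$N\big(\hat x^j+Gz,\ (I-GL)\Sigma(I-GL)^\top\big)$$

is a regular conditional law of $x^j$ given $u^j$. It is defined for every $u^j$ and does not involve the opponent's action. Applying (1) to it gives (5b) and (5c). ∎

To obtain beliefs on the whole path $x_{1:t}^j$, apply the same conditioning to that stacked Gaussian vector, with $L$ padded by zero blocks, and append $x_{t+1}^j$ using (1). The last block of the resulting gain is $G$, so the marginal on the current type is still given by (5).

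## Appendix II

We prove Lemma 2. At time 2 the unique optimal actions are $u^1=(x^1,0)$ and $u^2=\hat x^1$, and they satisfy (9). The values are $v_2^1=\kappa(\hat x_2^1)^2$ and $v_2^2=\Sigma_2^1$.

At time 1, player 2 cannot affect her continuation value. She again plays $u^2=\hat x^1$, which satisfies her part of (9). Up to a term that does not depend on her action, player 1 then minimizes

$$|u^1-(x^1,0)|^2+\kappa\,(\hat x_2^1)^2. \tag{16}$$

(a) Write $L$, $M$, $G$ and $\Sigma$ for the time-1 quantities of player 1. Under (5) we have $H=I+\kappa G^\top G\succ0$. The equation in (9) says that the prescribed action satisfies

$$u^1-(x^1,0)+\kappa G^\top\hat x_2^1=0\qquad\text{for all }(x^1,\hat x).$$

If $\Sigma=0$, then $G=0$, and $L=(1,0)$, $M=0$ is a solution.

If $\Sigma>0$, then $L=0$ gives $G=0$ and is not a solution. For $L\ne0$ we have $G=L^\top/|L|^2$, and the prescribed action gives $\hat x_2^1=x^1$. The equation becomes $M=0$ and $(1+\kappa/|L|^2)L=(1,0)$. Equivalently, $M=0$ and $L=(\ell,0)$ with $\ell^2-\ell+\kappa=0$. This has a real root, necessarily nonzero, exactly when $\kappa\le1/4$.

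(b) Consider the prior belief, for which $\hat x_1^1=0$. The range of an affine prescription lies in a line of $\mathbb R^2$. Every action off that line is impossible and leaves $\hat x_2^1=0$. Such actions come arbitrarily close to $(x^1,0)$, so the infimum of (16) is zero.

A minimizing prescription must therefore be $u^1=(x^1,0)$. But this prescription reveals $x^1$, so (16) equals $\kappa(x^1)^2$, which is positive for $x^1\ne0$. This is a contradiction. ∎
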